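# The price of surplus indices: exact rates for the penalized additive index estimate at a smooth single index function

Claude

*Autonomous unpublished manuscript*

The penalized least squares estimator of Ruan and Yuan (2010) fits at most $M$ ridge functions and penalizes the sum of their Sobolev norms of order $m$. For fixed $M$ it attains the univariate rate $n^{-2m/(2m+1)}$. We determine its empirical squared error under the best tuning, up to constant factors and for every $M$, when the truth is one fixed, infinitely smooth ridge function whose $m$th derivative is nonzero at an endpoint. We assume $m\ge2$, a fixed dimension $p\ge2$, and Gaussian noise. The design density is bounded above and below on a ball, or on a cube with the index along a main diagonal. When $M$ is unrestricted, the best rate is polynomially slower than the univariate rate, and its exponent tends to $1/2$ as $p$ grows. Moreover, with probability tending to one, an estimate that attains the univariate rate uses all $M$ terms.

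Keywords and phrases: Additive index model, Boundary bias, Curse of dimensionality, Lower bound, Model selection, Projection pursuit.

## 1. INTRODUCTION

An additive index model represents a regression function on $\mathbf R^p$ as

$$f(\mathbf x)=\mu+h_1(\alpha_1'\mathbf x)+\cdots+h_q(\alpha_q'\mathbf x),\tag{1}$$

where both the directions and the ridge functions are unknown. Such functions can be estimated at a univariate rate when $q$ is given (Chen, 1991). Ruan and Yuan (2010) replaced $q$ by an upper bound $M$ and, following the COSSO of Lin and Zhang (2006), penalized the sum of the Sobolev norms of the $h_j$. The penalty is meant to remove the surplus terms. They proved the rate $n^{-2m/(2m+1)}$ for fixed $M$.

If the surplus terms were removed, $M$ would hardly matter, and one could hope to strengthen their theorem by dropping the bound altogether. This would also make the problem convex in $f$. The unrestricted penalty, with $m=1$, has since been studied by Follain and Bach (2024), whose risk bounds are of order $n^{-1/2}$, up to logarithms, in fixed dimension. Bach (2017) showed that a related penalty for neural networks gives rates whose exponents do not depend on $p$ when the truth has few indices.

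The lower bounds we know of do not decide the question. Those of Klusowski and Barron (2017) and Siegel and Xu (2024) concern a whole convex hull of ridge functions, and use functions with many directions. Ardeshir, Hsu and Sanford (2023) showed that minimum norm network interpolants of parity are not ridge functions, for noiseless data in growing dimension. Bellec (2018) gave general lower bounds for convex penalties, with applications to the Lasso and nuclear norm penalization.

In this paper we find the exact order of the best error of the Ruan–Yuan estimator, for every $M$, at a fixed single index function. The ridge function is infinitely smooth, with $m$th derivative nonzero at an endpoint. We take $m,p\ge2$, Gaussian noise, and a design on a ball, or on a cube with a diagonal index. For example, take $m=2$ and a ball in $\mathbf R^{10}$.

- For fixed $M$, the best error is of order $n^{-76/93}$.
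- The rate $n^{-4/5}$ is lost as soon as $M\gg n^{8/285}$.
- With no bound on $M$, the best error is of order $n^{-247/397}\approx n^{-0.62}$. An estimate that attains it has at least a constant multiple of $n^{135/397}$ terms, although $q=1$.

The lower bounds hold simultaneously over all tuning parameters, so they apply to cross-validation and to an oracle. Two effects compete. A large penalty flattens the ridge function near the edge of the design, where there are few observations. A small penalty lets the true term split into many nearby directions, each of which fits its own share of the noise.

Section 2 determines the error as a function of $M$ and the tuning parameter. Section 3 derives the best rate and bounds the number of selected terms from below. Section 4 works out two examples, and Section 5 discusses the scope of the results.

## 2. ERROR OF THE PENALIZED LEAST SQUARES ESTIMATE

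Fix integers $m,p\ge2$. We observe $y_i=f_0(\mathbf x_i)+\epsilon_i$, $i=1,\dots,n$, where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the design. The predictors are centered and scaled to have Euclidean length $|\mathbf x|\le1/2$, so every index lies in the unit interval $I=[-1/2,1/2]$. Ridge functions belong to the Sobolev space of order $m$ on $I$, with

$$\langle g,\tilde g\rangle=\sum_{l=1}^{m-1}\int_I g^{(l)}\int_I\tilde g^{(l)}+\int_I g^{(m)}\tilde g^{(m)},\qquad \|g\|^2=\langle g,g\rangle .\tag{2}$$

We absorb constants into the intercept, so that ridge functions have integral zero. Then (2) is the norm used by Ruan and Yuan (2010).

The regression function is fixed and has a single index:

$$f_0(\mathbf x)=\mu_0+w_0h(\alpha'\mathbf x),\qquad w_0>0,\quad|\alpha|=\|h\|=1,\quad h\in C^\infty(I),\quad h^{(m)}(1/2)\ne0.\tag{3}$$

By reflection, the last condition may instead hold at $-1/2$. The $\mathbf x_i$ are independent, with a density bounded away from zero and infinity on a set $\Omega$ of one of two kinds.

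- **Ball.** $\Omega=\{|\mathbf x|\le1/2\}$ and $\alpha$ is arbitrary. Put $a=(p+1)/2$.
- **Cube.** $\Omega$ is a centered cube of diameter one and $\alpha$ points along a main diagonal. Put $a=p$.

In both cases the cap $\{\mathbf x\in\Omega:\alpha'\mathbf x\ge1/2-\eta\}$ has volume of order $\eta^a$. These assumptions are in force throughout.

A *fit* is a representation $f=\mu+\sum_jw_jg_j(\beta_j'\mathbf x)$ with $w_j>0$ and $\|g_j\|=|\beta_j|=1$. By reflection we may take $\beta_j'\alpha\ge0$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm. The estimator $\hat f$ is any minimizer of

$$\|y-f\|_n^2+\lambda W,\qquad W=\sum_jw_j,\tag{4}$$

among fits with at most $M$ terms. Minimizers exist by compactness. By Carathéodory's theorem, $n$ terms suffice to reproduce the fitted values and the penalty of any fit. We therefore take $1\le M\le n$, and $M=n$ is the unrestricted estimator.

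Positive constants $c,C$ may change from line to line. They depend on $m,p,\sigma,f_0$ and the density bounds, but never on $n,\lambda,M$. Further dependence is shown by a subscript, and $n$ is always taken sufficiently large.

For $0<\lambda\le1$ define

$$k(\theta)=(n\lambda^2\theta^2)^{-1/(2m-1)},\qquad N(\theta)=\min\{M,(\theta k(\theta))^{p-1}\},\qquad D(\theta)=\int_\theta^2N(t)k(t)\frac{dt}t,\tag{5}$$

and

$$b=1+\frac1{2m+a-1},\qquad s=\lambda^{(b-1)/2},\qquad r(\lambda,M)=\min_{s\le\theta\le1}\Big\{\lambda\theta^2+\frac{D(\theta)}n\Big\}.\tag{6}$$

Informally, a term at angle $\theta$ from $\alpha$ fits the noise up to frequency $k(\theta)$, and $N(\theta)$ such terms can be distinguished. Spreading the true term over this angle costs $\lambda\theta^2$. The boundary bias is $\lambda s^2=\lambda^b$.

**Theorem 1.** *With probability tending to one, the following holds simultaneously for all $1\le M\le n$, all $\lambda>0$ and all minimizers of (4). If $\lambda\le1$ and $r(\lambda,M)\le n^{-1/4}$, then*

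$$c\,r(\lambda,M)\le\|\hat f-f_0\|_n^2\le C\,r(\lambda,M).$$

*In all other cases, $\|\hat f-f_0\|_n^2\ge cn^{-1/2}$.*

The proof occupies the rest of this section. We bound the criterion from below for every fit, and then construct fits that improve on $f_0$ by a multiple of $r$. Together these bound the error from both sides, without any use of convexity.

### 2.1 The penalty near the truth

Define the linear functional $\ell(f)=\langle t\mapsto f(t\alpha),h\rangle$, so that $\ell(f_0)=w_0$. For a fit $f$ write

$$u=f-f_0,\qquad\delta=\|u\|_n,\qquad e_j=g_j-h,\qquad\Delta=W-\ell(f).$$

The criterion (4), minus its value at the representation (3), is

$$Q_\lambda=\delta^2-2\langle\epsilon,u\rangle_n+\lambda(W-w_0),\qquad W-w_0=\Delta+\ell(u).\tag{7}$$

Integrating the last term of (2) by parts gives fixed finite signed measures $\nu_l$ on $I$ such that

$$\langle\varphi,h\rangle=\sum_{l=1}^{m-1}\int\varphi^{(l)}\,d\nu_l .\tag{8}$$

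If $g=h+e$ has norm one, then for $1\le l\le m-1$,

$$|g^{(l)}|\le C,\qquad|g^{(l)}(t)-g^{(l)}(\tilde t)|\le C|t-\tilde t|+C\|e\|\,|t-\tilde t|^{1/2}.\tag{9}$$

The first lemma plays the role of the quadratic decay of a dual certificate in sparse deconvolution (Candès and Fernandez-Granda, 2013).

**Lemma 1.** *Every fit satisfies $\Delta\ge c\sum_jw_j(\|e_j\|^2+|\beta_j-\alpha|^2)$.*

*Proof.* Consider one term $g(\beta'\mathbf x)$ with $g=h+e$ and $\|g\|=1$. Put $t=\beta'\alpha\in[0,1]$ and $g_t(z)=g(tz)$. We must bound $\Delta_g=1-\langle g_t,h\rangle$ from below.

The difference $\int_I\varphi(tz)dz-\int_I\varphi$ is the integral of $\varphi'$ against an odd kernel consisting of two triangles of base $1/2$ and height $(1-t)/2$. Its absolute value is therefore at most $(1-t)\|\varphi'\|_{L_2}/\sqrt{12}$.

Summing the Poincaré inequality $\int\varphi^2\le(\int\varphi)^2+\pi^{-2}\int\varphi'^2$ over $\varphi=g',\dots,g^{(m-1)}$ gives

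$$\sum_{l=1}^m\|g^{(l)}\|_{L_2}^2\le(1-\pi^{-2})^{-1}<4/3.$$

Also $\|g_t^{(m)}\|_{L_2}\le t\|g^{(m)}\|_{L_2}$, since $m\ge2$. The triangle inequality now yields $\|g_t\|\le t+(1-t)/3$. Hence

$$\Delta_g\ge\tfrac23(1-t)=\tfrac13|\beta-\alpha|^2.$$

Finally, (8) and (9) give

$$\tfrac12\|e\|^2=\Delta_g+\langle g_t-g,h\rangle\le\Delta_g+C(1-t)+C\|e\|\sqrt{1-t},$$

so $\|e\|^2\le C\Delta_g$. Sum over the terms. □

We shall use that the class $\mathcal G=\{g(\beta'\cdot):\|g\|\le1,|\beta|=1\}$ has $\varepsilon$-entropy at most $C\varepsilon^{-1/m}$ in the supremum norm. This follows from Birman and Solomjak (1967) and a net of directions, as in Ruan and Yuan (2010).

Call $\eta=2^{-j}$, $j\ge1$, *admissible* if $\eta\ge n^{-1/(2m+a-3/2)}$. There are $O(\log n)$ admissible values, and each satisfies $n\eta^a\ge n^c$.

**Lemma 2.** *Fix $\tau>0$. With probability tending to one, every fit satisfies*

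$$\lambda|\ell(u)|\le\tau(\lambda\Delta+\varrho)+C_\tau\delta\sqrt\varrho$$

*for all $0<\lambda\le1$ and $\varrho\ge\max\{\lambda^b,n^{-1}\log^5n\}$. The event depends only on the design. In particular, taking $\lambda=\varrho=1$,*

$$W\le C(1+\Delta+\delta).\tag{10}$$

*Proof.* For admissible $\eta$, let $Z$ be the centered cylinder with axis $\alpha$ and length $\eta/2$. Its radius is $\sqrt\eta/3$ for the ball and $\eta/(4\sqrt p)$ for the cube. Its volume is of order $\eta^a$, and $(1-\eta)t\alpha+Z\subset\Omega$ for $t\in I$. Let $\phi$ be a probability density on $Z$ obtained by rescaling a fixed smooth bump. By (8), $\ell(u)=\sum_l\int\partial_\alpha^lu(t\alpha)\,d\nu_l(t)$. Define its smoothed version

$$\ell_\eta(u)=\sum_{l=1}^{m-1}\iint\partial_\alpha^lu\big((1-\eta)t\alpha+z\big)\phi(z)\,dz\,d\nu_l(t).$$

The smoothing moves the argument of the $j$th ridge function by at most $\eta+|\beta_j-\alpha|\sqrt\eta$. By (9) and Young's inequality, that term changes by at most $w_j\{\tau'(\|e_j\|^2+|\beta_j-\alpha|^2)+C_{\tau'}\eta\}$, for any $\tau'>0$. Lemma 1 then gives

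$$|\ell(u)-\ell_\eta(u)|\le\tau\Delta+C_\tau\eta(W+w_0).$$

Move the derivatives onto $\phi$ and divide by the design density. This gives $\ell_\eta(u)=P(u\psi)$, where $P$ is the design distribution and

$$\|\psi\|_{L_2(P)}\le CB,\qquad\|\psi\|_\infty\le CB\eta^{-a/2},\qquad B=\eta^{1-m-a/2}.$$

By Chebyshev's inequality, $\|\psi\|_n\le CB$ except with probability $C/(n\eta^a)$. Writing $P_n$ for the empirical distribution, symmetrization and Dudley's entropy integral give

$$E\sup_{\varphi\in\mathcal G\cup\{1\}}|(P_n-P)(\psi\varphi)|\le CBn^{-1/2}.$$

By Markov's inequality, with probability tending to one this supremum is at most $Bn^{-1/2}\log^2n$ for all admissible $\eta$. Since $|\mu-\mu_0|\le\delta+C(W+w_0)$, we obtain

$$|\ell(u)|\le\tau\Delta+CB\delta+\big(C_\tau\eta+CBn^{-1/2}\log^2n\big)(W+w_0).$$

We may assume $\tau\le1/2$. Admissibility gives $B\le n^{1/2-c}$, so the coefficient of $W+w_0$ is at most $\tau$ once $\eta$ is small. Substituting $W+w_0=2w_0+\Delta+\ell(u)$ gives

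$$|\ell(u)|\le4\tau\Delta+C_\tau\eta+CB(\delta+n^{-1/2}\log^2n).$$

For $\lambda\ge1/n$, take $\eta$ within a factor of two of $c_\tau\lambda^{b-1}$, with $c_\tau$ small. It is admissible, and $\lambda B\le C_\tau\lambda^{b/2}$. This proves the claim after renaming $\tau$. For $\lambda<1/n$, multiply the claim at $1/n$ by $n\lambda$. □

### 2.2 The noise

Set

$$\kappa=\frac1{10}\Big(\frac1{2m+p-1}-\frac1{4m+p-1}\Big).$$

Call a triple $(\lambda,M,\theta_0)$, with $0<\theta_0\le1$, *regular* if

$$\theta_0k(\theta_0)\ge n^{3\kappa},\qquad D_0:=D(\theta_0)\le n^{4/5}.\tag{11}$$

Its *scales* are the elements of $\Theta=\{\theta_0,2\theta_0,4\theta_0,\dots\}\cap(0,1]$. The function $k(\theta)$ is a decreasing power of $\theta$, and $\theta k(\theta)$ is an increasing power. Thus a regular triple satisfies

$$\sum_{\theta\in\Theta}N(\theta)k(\theta)\asymp D_0,\qquad n^{3\kappa}\le\theta k(\theta)\le k(\theta)\le CD_0\quad(\theta_0\le\theta\le1).\tag{12}$$

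It follows that $\theta_0\ge1/n$ and $n^{-m}\le\lambda\le n^{-1/2}$.

**Lemma 3.** *Fix $\tau>0$. On a design event of probability tending to one, the following holds for each regular triple. Let $\xi$ be the orthogonal projection of $\epsilon$ on a subspace of $\mathbf R^n$ determined by the design. With conditional probability at least $1-e^{-n^c}$, every fit with at most $M$ terms satisfies*

$$2\langle\xi,u\rangle_n\le C_\tau\delta\sqrt{D_0/n}+\tau(\lambda\Delta+\lambda\theta_0^2+\delta^2).$$

*Proof.* We work on the event that (10) holds and that every slab of width $t\ge n^{-1}\log n$ contains at most $Cnt$ design points. The slab bound has probability tending to one, by Bernstein's inequality and a net of directions and offsets.

Assign to each direction $\beta$ with $\beta'\alpha\ge0$ the smallest scale $\theta(\beta)$ for which $|\beta-\alpha|\le3\theta(\beta)$. Then $\theta(\beta)\le\theta_0+|\beta-\alpha|$, and Lemma 1 gives

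$$\sum_jw_j\|e_j\|\theta(\beta_j)\le C\Delta+\theta_0^2W.\tag{13}$$

Call a scale, and the directions assigned to it, *full* if $(\theta k(\theta))^{p-1}\le M$, and *capped* otherwise.

*Approximating spaces.* Let $A$ be a large constant, and put $\tilde k=Ak(\theta)$ at scale $\theta$.

For a full scale, let $V_\theta$ consist of the piecewise polynomials of degree less than $m$ on a grid of boxes, with side $1/\tilde k$ along $\alpha$ and $1/(\theta\tilde k)$ in the orthogonal directions. Its dimension is at most $C_AN(\theta)k(\theta)$. For a capped direction $\beta$, let $V_\beta$ consist of the piecewise polynomials in $\beta'\mathbf x$ of degree less than $m$, on intervals of length $1/\tilde k$.

In either case, a direction $\beta$ of scale $\theta$ has an index that varies by at most $C/\tilde k$ on each cell. By Taylor's formula, the corresponding space approximates $e(\beta'\mathbf x)$ with squared error at $\mathbf x$ at most

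$$C\tilde k^{1-2m}\int e^{(m)}(t)^2\,\mathbf 1\{|t-\beta'\mathbf x|\le C/\tilde k\}\,dt.$$

By the slab bound, the error in $\|\cdot\|_n$ is at most $C\tilde k^{-m}\|e\|$.

Also let $\mathcal P$ be the space of polynomials of degree at most $n^{\kappa/p}$. It has dimension at most $CD_0$. By Jackson's theorem, it approximates all the functions $h(\beta'\mathbf x)$ uniformly to within $Cn^{-m-3}$.

*A fixed set of directions.* Fix a set $\mathcal B$ of at most $M$ capped directions. Let $\Pi$ be the empirical projection onto

$$\mathcal P+\sum_{\theta\text{ full}}V_\theta+\sum_{\beta\in\mathcal B}V_\beta.$$

By (12), its rank is at most $C_AD_0$. At scale $\theta$, consider the supremum of $\langle\xi-\Pi\xi,e(\beta'\cdot)\rangle_n$ over $\|e\|\le1$ and over the directions that are full or in $\mathcal B$. Dudley's bound on its expectation is

$$Cn^{-1/2}\int_0^{C\tilde k^{-m}}\varepsilon^{-1/(2m)}d\varepsilon\le Cn^{-1/2}\tilde k^{1/2-m}=CA^{1/2-m}\lambda\theta .$$

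By Gaussian concentration, the supremum exceeds twice this bound with probability at most $e^{-c\tilde k}$. There are $O(\log n)$ scales. Choosing $A=A(\tau)$ large, we find that with probability at least $3/4$, the vector $\xi-\Pi\xi$ lies in

$$\mathcal C_{\mathcal B}=\big\{z\perp\mathcal P:\ \langle z,e(\beta'\cdot)\rangle_n\le\tau\lambda\theta(\beta)\|e\|\text{ for all }e\text{ and all }\beta\text{ full or in }\mathcal B\big\}.$$

Since $E\|\Pi\xi\|_n^2\le C_\tau D_0/n$, the empirical distance from $\xi$ to $\mathcal C_{\mathcal B}$ has median at most $C_\tau\sqrt{D_0/n}$. This distance is $n^{-1/2}$-Lipschitz in $\epsilon$. A second use of Gaussian concentration gives

$$\Pr\big\{\operatorname{dist}_n(\xi,\mathcal C_{\mathcal B})>C_\tau\sqrt{D_0/n}\big\}\le e^{-2D_0}.\tag{14}$$

*All directions.* Within each capped scale, take an $n^{-m-3}$-net of directions. There are at most $e^{CM\log n}$ choices of $\mathcal B$ from these nets. This is at most $e^{D_0}$, because the existence of a capped scale implies $D_0\ge cMn^{3\kappa}$. If no scale is capped, only $\mathcal B=\emptyset$ is needed. With the stated probability, the distance bound in (14) therefore holds for all these sets, and $\|\xi\|_n\le2\sigma$.

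Given a fit, write $g_j=h+e_j$. Approximate the terms involving $h$ from $\mathcal P$, and round the capped directions in the remaining terms to the nets. Then $u$ is uniformly within $Cn^{-m-3}(W+w_0)$ of a function

$$\tilde u\in\mathcal P+\sum_jw_je_j(\tilde\beta_j'\cdot),\qquad\theta(\tilde\beta_j)=\theta(\beta_j).$$

Comparing $\xi$ with its nearest point in the appropriate $\mathcal C_{\mathcal B}$ gives

$$\langle\xi,\tilde u\rangle_n\le C_\tau\sqrt{D_0/n}\,\|\tilde u\|_n+\tau\lambda\sum_jw_j\|e_j\|\theta(\beta_j).$$

Now use (13), (10) and $n^{-m-3}=o(\lambda\theta_0^2)$, and rename $\tau$. □

### 2.3 Two fits that improve on the truth

The first construction is a version of the boundary effect for smoothing splines found by Rice and Rosenblatt (1983). Here it is amplified by the small volume of the cap.

**Lemma 4.** *With probability tending to one, for every $\lambda\le1$ with $\lambda^b\ge n^{-1}\log^5n$, there is a one-term fit with $W\le w_0-c\lambda^{b-1}$ and $Q_\lambda\le-c\lambda^b$.*

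*Proof.* Put $h_*=h^{(m)}(1/2)$, and replace $h$ in (3) by

$$g(t)=h(t)-h_*(t-1/2+\eta)_+^m/m!.$$

The lower order terms in (2) change by $O(\eta^2)$, so $\|g\|^2=1-h_*^2\eta+O(\eta^2)$. Thus $W\le w_0-c\eta$ for small $\eta$.

With probability tending to one, for all admissible $\eta$, the cap contains at most $Cn\eta^a$ design points and $|\langle\epsilon,u\rangle_n|\le\delta n^{-1/2}\log n$. Hence

$$Q_\lambda\le C\eta^{2m+a}+n^{-1}\log^2n-c\lambda\eta .$$

Take $\eta$ within a factor of two of a sufficiently small multiple of $\lambda^{b-1}$. □

The second construction splits the true term. On its own, a ridge function $v$ costs $\|v\|$. Attached to a portion $wh$ of the truth, it costs much less, because

$$\|wh+v\|\le w+\langle h,v\rangle+\|v\|^2/(2w).\tag{15}$$

**Lemma 5.** *Consider a regular triple for which $\theta_0=1$ or $D_0\le n\lambda\theta_0^2$. With probability at least $1-e^{-n^c}$, there is a fit with at most $M$ terms such that $Q_{\lambda'}\le-cD_0/n$ for all $0<\lambda'\le\lambda$.*

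*Proof.* Fix a large multiple $L$ of $2\pi$. For every $L$-separated finite set of frequencies in $\mathbf R^p$,

$$\int_\Omega\Big|\sum_\omega c_\omega e^{i\omega'\mathbf x}\Big|^2d\mathbf x\ge c\sum_\omega|c_\omega|^2.\tag{16}$$

This Ingham-type inequality follows by inserting a smooth bump supported in $\Omega$, which makes the Gram matrix diagonally dominant. Let $A$ be a large constant, to be chosen last. Put $R=\lceil(m+3)/\kappa\rceil$ and $M_0=4R+10$.

*Directions.* For $\zeta\perp\alpha$ with $|\zeta|\le1/2$, put $\beta(\zeta)=(1-|\zeta|^2)^{1/2}\alpha+\zeta$. We choose a set of such vectors, symmetric under $\zeta\mapsto-\zeta$, and give each a scale $\theta_\zeta=\theta_{-\zeta}$.

(i) If $M<M_0$, take only $\zeta=0$, with scale $\theta_0$.

(ii) If $M_0\le M<n^\kappa$, fix a unit vector $\alpha^\perp\perp\alpha$. Take $\zeta=jLA\alpha^\perp/k(\theta_0)$ for integers $|j|\le M/5$, all with scale $\theta_0$. By (11), $|\zeta|\le\theta_0n^{-\kappa}$.

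(iii) If $M\ge n^\kappa$, use the scales up to and including the first one with $N(\theta)=M$, or all scales if there is none. At each, take $2\lceil c_AN(\theta)\rceil$ vectors that are $LA/k(\theta)$-separated and satisfy $\theta/3\le|\zeta|\le\theta/2$. This is possible for small $c_A$. Geometric growth gives $\sum N(\theta)\le CM$ over these scales.

In (ii) and (iii), with $c_A$ small enough, at most $M/2$ vectors are used. Write $k_\zeta=k(\theta_\zeta)$ and $S=\sum_\zeta k_\zeta$. Since $k$ decreases geometrically along $\Theta$, in all three cases

$$c_AD_0\le S\le CD_0.$$

*Fitting the noise.* Consider the functions $\sin(\omega\beta(\zeta)'\mathbf x)$ with $\omega\in L\mathbf Z\cap[k_\zeta/A,2k_\zeta/A]$. Their number is $d\asymp S/A$. The frequencies $\pm\omega\beta(\zeta)$ are $L$-separated. Indeed,

$$|\omega\beta(\zeta)-\tilde\omega\beta(\tilde\zeta)|^2\ge(\omega-\tilde\omega)^2+\omega\tilde\omega|\zeta-\tilde\zeta|^2,$$

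vectors of scales $\theta>\tilde\theta$ are at least $\theta/12\ge LA/k(\theta)$ apart, and any two of the directions have positive inner product.

By (16), the population Gram matrix of the sines has smallest eigenvalue at least $c$. The matrix Chernoff bound (Tropp, 2012) shows that the empirical one has smallest eigenvalue at least $c/2$, except with probability $de^{-cn/(8d)}$.

Write an element of their span as $\sum_\zeta v_\zeta(\beta(\zeta)'\mathbf x)$, and let $\mathbf c_\zeta$ be the coefficient vector of $v_\zeta$. Impose the single linear constraint $\sum_\zeta\langle h,v_\zeta\rangle=0$, and let $v$ be the empirical projection of $\epsilon$ on the resulting space. A chi-squared tail bound shows that, with the stated probability, $\|\epsilon\|_n\le2\sigma$ and

$$\|v\|_n^2\ge\frac{cS}{An},\qquad\sum_\zeta|\mathbf c_\zeta|^2\le C\|v\|_n^2,\qquad\|v_\zeta\|\le(2k_\zeta/A)^m|\mathbf c_\zeta|.\tag{17}$$

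The last bound uses the orthogonality and periodicity of the sines on $I$. The constants in (17) do not depend on $A$.

*Correcting the distortion.* Define

$$w_\zeta=\frac{k_\zeta}{A^2n\lambda\theta_\zeta^2},\qquad T=\sum_\zeta w_\zeta\theta_\zeta^2=\frac S{A^2n\lambda},\qquad F=\sum_\zeta w_\zeta\{h(\beta(\zeta)'\mathbf x)-h(\alpha'\mathbf x)\}.$$

Note that $T\le\sum w_\zeta\le Cn^{m+2}$. We claim that $F$ is uniformly within $C/n$ of a fit $\tilde F$ with at most $M/4$ terms and penalty at most $CT$. In case (i), $F=0$.

In case (ii), interpolate $G(z)=h(\beta(z\alpha^\perp)'\mathbf x)$ at $R$ equally spaced nodes $z_l\in[-n^{-\kappa},n^{-\kappa}]$. The interpolation error is $O(n^{-\kappa R})$, uniformly in $\mathbf x$. Up to this error, $G(z)+G(-z)-2G(0)$ is a combination of the ridge functions $G(z_l)$. Its coefficients are second differences of the Lagrange polynomials, and are therefore $O(z^2n^{2\kappa})=O(\theta_0^2)$. Summing with weights $w_\zeta$ proves the claim.

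In case (iii), extend $h$ smoothly to $\mathbf R$. By symmetry in $\zeta$, each derivative of $F$ is $O(T)$ on bounded sets. Multiply $F$ by a smooth cutoff equal to one on $\Omega$, expand in a Fourier series on a larger cube, and retain the frequencies of length at most $n^{\kappa/(2p)}$. This gives $O(n^{\kappa/2})$ ridge terms. The coefficients are at most $T$ times a rapidly decreasing sequence, so the penalty is $O(T)$ and the error is $O(Tn^{-m-3})$. The claim follows.

*The fit.* Take

$$f=\mu_0+\Big(w_0-\sum_\zeta w_\zeta\Big)h(\alpha'\mathbf x)+\sum_\zeta(w_\zeta h+v_\zeta)(\beta(\zeta)'\mathbf x)-\tilde F.$$

In case (i), merge the two terms with direction $\alpha$, which cannot increase the penalty. Then $f$ has at most $M$ terms, and $u=v+F-\tilde F$. Hence

$$\delta^2-2\langle\epsilon,u\rangle_n=-\|v\|_n^2+O(1/n).$$

If $D_0\le n\lambda\theta_0^2$, then $\sum w_\zeta\le CA^{-2}\le w_0$. If $\theta_0=1$, then $\sum w_\zeta=T$. In both cases $|w_0-\sum w_\zeta|+\sum w_\zeta\le w_0+2T$. By (15), (17) and $n\lambda^2\theta_\zeta^2k_\zeta^{2m-1}=1$,

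$$\lambda(W-w_0)\le C\lambda T+\sum_\zeta\frac{\lambda\|v_\zeta\|^2}{2w_\zeta}\le C(A^{-1}+A^{2-2m})\|v\|_n^2.$$

Choose $A$ so that the right side is at most $\|v\|_n^2/2$. The lemma follows from (17). □

### 2.4 Proof of Theorem 1

The ratio $D(s)/(n\lambda^b)$ is continuous and strictly decreasing in $\lambda\in(0,1]$, from infinity to a value below one. Define $\lambda_M$ and $\rho_M$ by

$$D(s)=n\lambda^b\quad\text{at }\lambda=\lambda_M,\qquad\rho_M=\lambda_M^b.\tag{18}$$

For $\lambda_M\le\lambda\le1$, we have $\lambda^b\le r\le2\lambda^b$. For $\lambda\le\lambda_M$, let $\theta_0\in[s,1]$ solve $D(\theta_0)=n\lambda\theta_0^2$, or put $\theta_0=1$ if $D(1)>n\lambda$. Then

$$\lambda\theta_0^2\le D_0/n\le r\le2D_0/n.$$

We check regularity. With $k=k(\theta_0)$,

$$k^{1-2m}/\lambda=n\lambda\theta_0^2\le D_0\le Ck^p,$$

so $k\ge c\lambda^{-1/(2m+p-1)}$. In particular $n\lambda^3\le n\lambda^2\theta_0^2\le C$. Since $\theta_0\ge s\ge\lambda^{1/(4m+p-1)}$, it follows that

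$$\theta_0k\ge c\lambda^{-10\kappa}\ge n^{3\kappa}.$$

Thus the triple is regular whenever $r\le Cn^{-1/4}$. The same inequality gives $r\ge cn^{3\kappa-1}$ and $k(1)\ge1$. In particular,

$$cn^{3\kappa-1}\le\rho_M\le n^{-b/2},\qquad\lambda_M\le n^{-1/2}.\tag{19}$$

Apply Lemma 3, with $\xi=\epsilon$, and Lemma 5 to all regular triples on the grids $\lambda=2^{-j}\lambda_M$, $j\ge0$, $1\le M\le n$. There are $O(n\log n)$ of them. With probability tending to one, all their conclusions hold, together with those of Lemmas 2 and 4 and the bound $\|\epsilon\|_n\le2\sigma$.

Suppose first that $\lambda\le\lambda_M$ and $r\le n^{-1/4}$. Use the grid point in $[\lambda,2\lambda)$, where $r$ differs by at most a constant factor. By (7) and Lemmas 2 and 3, every fit with at most $M$ terms satisfies

$$Q_\lambda\ge(1-C\tau)(\delta^2+\lambda\Delta)-C\tau r-C_\tau\delta\sqrt r.\tag{20}$$

By Lemma 5, a minimizer has $Q_\lambda\le-c_0r$, where $c_0$ does not depend on $\tau$. If instead $\lambda_M\le\lambda\le1$, the same two inequalities follow from Lemma 2, Lemma 3 at $\lambda_M$, and Lemma 4. In both cases, a small fixed $\tau$ gives

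$$\delta^2+\lambda\Delta+r\le C\delta\sqrt r.$$

Since $\Delta\ge0$, we conclude that

$$\delta^2\asymp r,\qquad\lambda\Delta\le Cr.\tag{21}$$

Next suppose that $\lambda<\lambda_M$ and $r>n^{-1/4}$. Consecutive grid values of $r$ are comparable. By (19), some grid point above $\lambda$ therefore has $r\asymp n^{-1/4}$. Lemma 5 at that point gives

$$-4\sigma\delta-\lambda w_0\le Q_\lambda\le-cn^{-1/4}.$$

Since $\lambda\le n^{-1/2}$, this forces $\delta\ge cn^{-1/4}$.

Finally, let $\lambda>1$. The fit supplied by Lemma 4 at $\lambda=1$ shows that $\min Q_\lambda\le-c\lambda$. Lemma 2 at $\lambda=\varrho=1$ gives $Q_\lambda\ge-4\sigma\delta-\lambda(\tau+C_\tau\delta)$. Hence $\delta\ge c$. □

Ruan and Yuan (2010) obtain the univariate rate with $\lambda\asymp n^{-2m/(2m+1)}$. At this value,

$$r\asymp\min\{M,n^{(p-1)/(2m+1)}\}\,n^{-2m/(2m+1)}.$$

The constant in their theorem must therefore grow at least linearly in $M$, even at a smooth single index function.

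## 3. TUNING AND DIMENSION SELECTION

We now optimize over $\lambda$. Write $\lambda_*$ and $\rho_*$ for the quantities in (18) when $M=n$, and put

$$\gamma=\frac{b(2m+p-1)}{(2m-1)b+2p}.$$

**Theorem 2.** *With probability tending to one, for all $1\le M\le n$, every minimizer at every $\lambda>0$ satisfies $\|\hat f-f_0\|_n^2\ge c\rho_M$, and every minimizer at $\lambda=\lambda_M$ satisfies $\|\hat f-f_0\|_n^2\le C\rho_M$. Moreover:*

*(a) For fixed $M$, $\rho_M$ is of order $n^{-2mb/(2mb+1)}$.*

*(b) We have $\rho_*\ge cn^{-\gamma}$, where $\gamma<2m/(2m+1)$. For fixed $m$, $\gamma\to1/2$ as $p\to\infty$.*

*(c) Suppose $(2m-3)(p-1)>2$, which excludes only $(m,p)=(2,2)$ and $(2,3)$. Then, uniformly in $M$,*

$$\rho_M\asymp\min\left\{\Big(\frac{M^{2m-1}}{n^{2m}}\Big)^{\frac b{2mb+1}},\ \Big(\frac{M^{2m-3-2/(p-1)}}{n^{2m-2}}\Big)^{\frac b{(2m-3)b+2}},\ n^{-\gamma}\right\}.$$

*Proof.* By Theorem 1 and (19), the first assertion only requires that $r\ge c\rho_M$ whenever $r\le n^{-1/4}$. This is immediate for $\lambda\ge\lambda_M$. For smaller $\lambda$, Lemma 5 at $\lambda_M$ gives $\min Q_\lambda\le-c\rho_M$, while (20) gives $\min Q_\lambda\ge-Cr$.

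For (a), regularity at $\lambda_M$ implies that $N(\theta)=M$ on $[s,2]$. Thus $D(s)\asymp Mk(s)$, and (18) gives the rate.

For (b), at $\lambda_*$ we have $D(s)\le\sqrt n$, so the cap $M=n$ is inactive on $[s,2]$. Hence $n\lambda_*^b\ge D(1)\ge ck(1)^p$, which is the stated bound. The inequality $\gamma<2m/(2m+1)$ is equivalent to $b<4mp/\{(2m+1)p+2m-1\}$. It holds because, for $m,p\ge2$,

$$b\le\frac{4m+3}{4m+1}<\frac{8m}{6m+1}\le\frac{4mp}{(2m+1)p+2m-1}.$$

The limit follows from $b\to1$.

For (c), $N(\theta)k(\theta)$ is the minimum of a decreasing power $Mk(\theta)$ and an increasing power $\theta^{p-1}k(\theta)^p$. So $D(s)$ is comparable to its maximum on $[s,2]$. Evaluating the decreasing power at $s$, both at their crossing, and the increasing power at $2$ gives, for every $\lambda\le1$,

$$D(s)\asymp\min\Big\{Mk(s),\ M\big(n\lambda^2M^{2/(p-1)}\big)^{-1/(2m-3)},\ k(1)^p\Big\}.\tag{22}$$

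Each expression is a decreasing power of $\lambda$. Equate each to $n\lambda^b$ and take the smallest solution. □

Thus infinite smoothness improves slightly on the univariate rate when $M$ is fixed, but no tuning preserves that rate when the bound is removed. The next theorem shows that accurate estimates do not identify $q=1$. The number of terms refers to any minimizing representation in (4).

**Theorem 3.** *(a) There is $c>0$ such that, with probability tending to one, for all $M$ and $\lambda$, every minimizer with $\|\hat f-f_0\|_n^2<c\rho_*$ has exactly $M$ terms. For any fixed $C_0$, this includes every minimizer with error at most $C_0n^{-2m/(2m+1)}$.*

*(b) Suppose $(2m-3)(p-1)>2$. For every $C_0>0$ there is $c_1>0$ such that, with probability tending to one, for all $M$ and $\lambda$, every minimizer with error at most $C_0\rho_*$ has at least*

$$\min\{M,\ c_1n^{(1-\gamma)(p-1)/p}\}$$

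*terms.*

*Proof.* Suppose a minimizer has fewer than $M$ terms. We may add a small term, rescale the existing terms, or change the intercept. The resulting first order conditions are

$$2\langle y-\hat f,g(\beta'\cdot)\rangle_n\le\lambda\|g\|\quad\text{for all }g,\beta,\tag{23}$$

together with $2\langle y-\hat f,\hat f\rangle_n=\lambda W$ and $\langle y-\hat f,1\rangle_n=0$. By convexity of the squared loss, they imply that $\hat f$ also minimizes (4) with $M=n$. Part (a) now follows from Theorem 2.

For (b), continue with such a minimizer, and allow constants to depend on $C_0$. Let $K$ be the value of $k(1)$ at $\lambda_*$. Then $K^p\asymp n\rho_*\asymp n^{1-\gamma}$. Theorem 1 gives $\lambda\le1$ and $r(\lambda,n)\le C\rho_*$. Since $r\ge\max\{\lambda^b,D(1)/n\}$, we must have $\lambda\asymp\lambda_*$. By (21), $\lambda_*\Delta\le C\rho_*$.

We test (23) against projected noise, as in the noise barrier argument of Bellec (2018). Take the function $v$ from the proof of Lemma 5 for the regular triple $(\lambda_*,n,1)$. It uses $S/K$ directions. By (17), Cauchy–Schwarz and $\lambda_*K^m=\sqrt{K/n}$,

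$$\lambda\sum_\zeta\|v_\zeta\|\le CA^{-m}\sqrt{S/n}\,\|v\|_n\le CA^{1/2-m}\|v\|_n^2.$$

Fix $A$ so that the right side is at most $\|v\|_n^2$. Since $y-\hat f=\epsilon-u$, (23) yields

$$2\langle v,u\rangle_n\ge\|v\|_n^2\ge c\rho_*.\tag{24}$$

Suppose that $\hat f$ has at most $M'=\lceil tK^{p-1}\rceil$ terms, where $t>0$ is a small constant. The triple $(\lambda_*,M',s)$ is regular. The middle expression in (22) shows that its value of $D_0/n$ is at most $Ct^\chi\rho_*$, where

$$\chi=1-\frac2{(2m-3)(p-1)}>0.$$

Lemma 3, with $\xi=v$, gives

$$2\langle v,u\rangle_n\le(C_\tau t^{\chi/2}+C\tau)\rho_*.$$

Choosing first $\tau$ and then $t$ small contradicts (24). □

## 4. EXAMPLES

### 4.1 A sine function on the cube

The first simulation of Ruan and Yuan (2010) uses three independent uniform predictors and a sine function of the diagonal index $(x_1+x_2+x_3)/\sqrt3$. Omit its additional binary covariate, center and rescale the cube, and take $m=2$. At one end of the diagonal the argument of the sine is about $-0.41\pi$, so its second derivative is nonzero there. Our assumptions hold with $a=3$ and $b=7/6$.

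For fixed $M$, the best error is of order $n^{-14/17}$. For $M=n$, the product $N(\theta)k(\theta)=(n\lambda^2)^{-1}$ is constant on $[s,2]$ at $\lambda_*$, so every angular scale contributes equally. Equation (18) becomes $n\lambda^{7/6}\asymp(\log n)/(n\lambda^2)$, and

$$\rho_*\asymp n^{-14/19}(\log n)^{7/19}.$$

Even for this analytic function of three variables, the unrestricted estimator misses $n^{-4/5}$ by a power of $n$.

### 4.2 Ten predictors on a ball

Take $m=2$, $p=10$, any direction, and any function satisfying (3). Then $b=19/17$. For $M=\lceil n^\nu\rceil$, Theorem 2 gives $\rho_M\asymp n^{-E(\nu)}$, with $E$ as in Table 1.

Table 1. Exponent of the best error for $m=2$ and $p=10$

| Range of $\nu$ | $E(\nu)$ | Approximate values |
|---|---|---|
| $0\le\nu\le3/10$ | $19(4-3\nu)/93$ | 0.817 to 0.633 |
| $3/10\le\nu\le135/397$ | $19(18-7\nu)/477$ | 0.633 to 0.622 |
| $135/397\le\nu\le1$ | $247/397$ | 0.622 |

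The exponent falls below $4/5$ exactly when $\nu>8/285$. By Theorem 3, with probability tending to one an optimally tuned estimate has at least $\min\{M,cn^{135/397}\}$ terms.

## 5. CONCLUSION

Under the assumptions of Section 2, we have determined how far the bound $M$ in the theorem of Ruan and Yuan (2010) can be relaxed at a smooth single index function. The penalty does not make this bound redundant. Removing it costs a power of $n$ under every tuning, and an estimate that reaches the univariate rate uses every term it is allowed. The loss belongs to the estimator, since the same function is estimated faster with $M=1$.

The results concern global minimizers, empirical squared error and fixed $p$. They do not cover $m=1$, a nondiagonal index on the cube, or a ridge function whose $m$th derivative vanishes at both endpoints.
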